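# Quadratic convergence for tame min-max and min-min problems by Puiseux backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolte, Glaudin, Pauwels and Serrurier showed that a backtracking gradient method finds an $\epsilon$-critical point of a semi-algebraic min-max problem with $O(\epsilon^{-(2+c)})$ calls to a maximization oracle, provided the maximizer is unique. With the same oracle, we bring this to $O(\log\log(1/\epsilon))$, without any growth or nondegeneracy condition. A second algorithm needs neither uniqueness nor differentiability, and converges at the same speed to a global solution. Both extrapolate along a regularization path and backtrack on its unknown Puiseux exponent. The results extend to subanalytic problems, for which we prove that the rate is optimal. The bounds are asymptotic, with constants depending on the problem.

## 1 Introduction

Adversarial training [20], robust design and duality all lead to problems of the form

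$$\min_{x\in\mathbb R^d}\ \max_{y\in\mathcal Y}\ L(x,y), \tag{1.1}$$

often without convexity. When the inner problem is tractable, one may treat it as an oracle and minimize the value function $g=\max_{y\in\mathcal Y}L(\cdot,y)$. This is the route taken by Bolte, Glaudin, Pauwels and Serrurier [7]. For a smooth semi-algebraic $L$ with a unique maximizer, they observe that $\nabla g$ is locally Hölder and design a step size search for it. On bounded runs, their method backtracks finitely often, converges to a critical point, and reaches $\|\nabla g\|\le\epsilon$ within $O(\epsilon^{-(2+c)})$ calls, where $c$ depends on the problem [7, Theorem 3.1 and Section 2.3].

Related guarantees fall into two families. The first asks for little structure and gives polynomial rates at best, see e.g. [30] for Hölder gradients and [27, 23, 13] for nonsmooth problems. The Łojasiewicz inequality makes such rates linear only when its exponent is favorable [2]. The second family is faster but restricts the geometry of the solution. Nearly linear rates hold under quadratic or quartic growth [15, 14], and superlinear rates hold for sharp problems [11] or nondegenerate finite maxima [24]. The superlinear method of [18] uses higher-order derivatives and a growth condition, and its rate holds in oracle calls when an inner loop stays bounded.

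We show that superlinear speed is available under the structural assumptions of [7], and even under weaker ones. Our model is the equation

$$\nabla g(x)+t(x-a)=0,\qquad t\downarrow0,$$

where the anchor $a$ is drawn at random.

**Backtrack Puiseux.** Why should this help on a degenerate problem? The solutions form curves $\xi(t)$ whose conditioning deteriorates only like a power of $t$. Moreover, $s\mapsto\xi(s^k)$ is analytic at $0$ for suitable integers $k$. Extrapolation of high enough order therefore beats the loss of conditioning, and one can jump from $t$ to $t^2$ at a fixed cost. The integer $k$ is found by backtracking.

These ingredients have a history. Random anchors come from probability-one homotopies [12]. Extrapolation in a root of $t$ is the power series endgame for analytic systems [26], see [22] for a superlinear endgame for corank-one polynomial systems. The same reparametrization is used for central paths [28, 3], and gives $O(\log\log(1/\epsilon))$ local iterations in semidefinite programming [25]. Encoding several unknown constants in one integer is the diagonal backtracking of [7]. The endgames and interior point methods just cited work with analytic equations. Here $g$ is a black box which may fail to be twice, or even once, differentiable at the solution.

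**Contributions.**

- In the setting of [7], we give a parameter-free method that backtracks finitely often and converges to a critical point with $O(\log\log(1/\epsilon))$ oracle calls (Theorem 3.1(a)).
- We remove uniqueness of the maximizer, smoothness of $L$, and the boundedness hypothesis on the iterates. Using values of $g$ only, we reach a global solution at the same rate whenever one exists (Theorem 3.1(b)). The main new tool is a *continuous* approximate subgradient computed from $(d+1)^3$ values. To our knowledge, no black-box method was known to converge even linearly on all these problems.
- For subanalytic problems, we prove that no method, randomized or not, improves on $\log\log(1/\epsilon)$ (Theorem 4.1).

As in [7], the problem is fixed and $\epsilon\to0$. There is thus no conflict with polynomial lower bounds such as [10, 21], whose hard instances depend on $\epsilon$. Our constants can be very large, and we make no claim about practical performance.

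## 2 Path-following algorithms *à la* Puiseux

We write *definable* for globally subanalytic, see Appendix A. A set or a map is *tame* if its restriction to every closed ball is definable. Semi-algebraic maps, real analytic maps and compositions of continuous tame maps are tame. We write $B(x,r)$ and $\bar B(x,r)$ for open and closed Euclidean balls, and $\mathbb B=\bar B(0,1)$. Proofs are in Appendix B.

### 2.1 Framework: tameness and a bounded best response

**The value function and the oracle.** Let $p(x)=\operatorname{argmax}_{y\in\mathcal Y}L(x,y)$ be the best response.

**Assumption 2.1 (Standing assumptions).** The set $\mathcal Y\subset\mathbb R^{d'}$ is closed and tame. The function $L$ is locally Lipschitz and tame. The map $p$ has nonempty values and is bounded on bounded sets.

**Assumption 2.2 (Smooth case).** The function $L$ is $C^1$ and $p$ is single valued.

The hypotheses of [7] imply both assumptions. An *oracle call* at $x$ returns some $y\in p(x)$ and the value $L(x,y)$. In the smooth case it also returns $\nabla_xL(x,y)$.

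**Proposition 2.3 (Regularity of $g$ and $p$).** *Under Assumption 2.1:*

(i) *$g$ is locally Lipschitz and tame.*

(ii) *For each $x^*$ there are $C,\nu>0$ such that $\operatorname{dist}(y,p(x^*))\le C\|x-x^*\|^\nu$ whenever $\|x-x^*\|\le1$ and $y\in p(x)$.*

(iii) *If Assumption 2.2 also holds, then $g$ is $C^1$ and $\nabla g(x)=\nabla_xL(x,p(x))$.*

**Remark 2.4.** Newton's method does not suffice, even in the smooth case. For $L(x,y)=xy-y^4/4$ and $\mathcal Y=\mathbb R$, one has $g(x)=\frac34|x|^{4/3}$, and the Newton iteration is $x\mapsto-2x$. On $g(x)=x^4$ it converges only linearly.

In the rest of this section, $g$ is an arbitrary locally Lipschitz tame function, and $g_t=g+\frac t2\|\cdot-a\|^2$.

### 2.2 Extrapolation along a branch with a known exponent

A *field* is a map $V:\mathbb R^d\times(0,1)\to\mathbb R^d$ that is definable on $K\times(0,1)$ for every closed ball $K$. Given $a\in\mathbb R^d$, set

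$$F(x,t)=V(x,t)+t(x-a).$$

A *regular branch* of $F$ is a bounded definable curve $\xi:(0,t_1)\to\mathbb R^d$ such that, for every $t$, one has $F(\xi(t),t)=0$, the map $F$ is $C^2$ near $(\xi(t),t)$, and $D_xF(\xi(t),t)$ is invertible. Such a curve has a limit $\xi(0)$. No regularity is required at that limit.

**Proposition 2.5 (Generic anchors).** *Let $V$ be a field. For almost every $a$ and every closed ball $K$, there is $t_1>0$ such that the zero set of $F$ in $K\times(0,t_1)$ is a finite, possibly empty, union of graphs of regular branches.*

The next routine computes $m+1$ neighboring points of a branch and extrapolates from $s$ to $s^2$.

> **Algorithm 1: Puiseux step, $\mathsf{Step}(F,k,s,x)$**
>
> **Input:** an integer $k\ge2$, $s\in(0,1/4]$, $x\in\mathbb R^d$.
>
> 1. Set $t=s^k$, $\delta=t^k$, $m=4k^2$, and $s_j=s(1-j\delta)$ for $0\le j\le m$.
> 2. Form the matrix $J$ with columns $(F(x+\delta e_i,t)-F(x,t))/\delta$, $1\le i\le d$. If $J$ is singular, the step is undefined.
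> 3. For each $j$, start from $z=x$ and repeat $z\leftarrow z-J^{-1}F(z,s_j^k)$ exactly $2m+4$ times. Call the result $z_j$.
> 4. Return $\sum_{j=0}^m\lambda_jz_j$, where $\lambda_j=\prod_{i\ne j}\frac{s^2-s_i}{s_j-s_i}$.

Since $m\delta\le1/16$, all $s_j$ lie in $(0,s]$. The step evaluates $F$ at most $d+1+(m+1)(2m+4)<d+40k^4$ times.

**Proposition 2.6 (One step squares the error bound).** *Let $\xi$ be a regular branch. There are integers $q\ge1$ and $k_0\ge2$ with the following property. Let $k\ge k_0$ be a multiple of $q$, let $s\in(0,1/4]$, and suppose that*

$$\|x-\xi(s^k)\|\le s^{k^2}. \tag{2.1}$$

*Then:*

(i) *$\|x-\xi(0)\|\le s/k$ and $\|F(x,s^k)\|\le s^k$.*

(ii) *The point $x^+=\mathsf{Step}(F,k,s,x)$ is defined, the pair $(x^+,s^2)$ satisfies (2.1), and $\|x^+-x\|\le s$.*

*This remains true if each evaluation of $F$ in the step has an error of norm at most $\delta^{m+4}$.*

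For fixed $k$, the tolerated error is a fixed power of $s$. The step thus needs only a constant multiple of the number of digits it delivers.

### 2.3 The "Backtrack Puiseux" algorithm for differentiable functions

Let $g$ be $C^1$ and take $F(x,t)=\nabla g_t(x)$. Neither $k$ nor a point satisfying (2.1) is known in advance.

Given a starting point $\hat x$, define $\mathsf{Warm}(k)$ as follows. Set $t=4^{-k}$, run the Armijo gradient method on $g_t$ from $\hat x$, and return the first iterate with $\|\nabla g_t\|\le t^{k^2}$. For semi-algebraic $g$, the method of [7] may be used instead.

> **Algorithm 2: Backtrack Puiseux**
>
> **Input:** $\hat x,a\in\mathbb R^d$. **Initialization:** $k=2$, $s=1/4$, $x_0=\mathsf{Warm}(2)$.
>
> **For** $n=0,1,\dots$
>
> 1. Compute $x=\mathsf{Step}(F,k,s,x_n)$.
> 2. If $x$ is defined, $\|x-x_n\|\le s$, $\|\nabla g(x)\|\le s$ and $g(x)\le g(\hat x)+s$, set $x_{n+1}=x$ and $s\leftarrow s^2$.
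> 3. Otherwise backtrack: set $k\leftarrow k+1$, $s\leftarrow1/4$ and $x_{n+1}=\mathsf{Warm}(k)$.

We call a run *bounded* if the gradient iterates of all its warm-up phases lie in one bounded set. This plays the role of the boundedness hypothesis of [7]. It is automatic for coercive $g$, because these iterates satisfy $g\le g(\hat x)+\|\hat x-a\|^2$.

**Theorem 2.7 (Convergence for differentiable functions).** *Let $g$ be $C^1$ and tame. For almost every $a$, and every $\hat x$ giving a bounded run:*

(i) *Each warm-up phase terminates, and $k$ has a final value $\bar k<\infty$.*

(ii) *$x_n\to x^*$, with $\nabla g(x^*)=0$ and $g(x^*)\le g(\hat x)$.*

(iii) *There is $n_0$ such that each iteration $n\ge n_0$ costs at most $d+40\bar k^4$ evaluations of $(g,\nabla g)$, and*

$$\|x_n-x^*\|\le2\cdot4^{-2^{n-n_0}},\qquad\|\nabla g(x_{n+1})\|\le4^{-2^{n-n_0}}.$$

### 2.4 Nonsmooth functions: a continuous substitute for the gradient

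Let $\partial g$ be the Clarke subdifferential, and let $\partial_hg(x)=\operatorname{conv}\partial g(\bar B(x,h))$ be its Goldstein enlargement [19].

The two obvious choices of field are inadequate. A selection of $\partial g$ is discontinuous, so $F$ may have no zero. A finite difference gradient is continuous, but near a kink it may be far from $\partial_hg$. We therefore sample around $x$, as in gradient sampling [9], and weight each sample by a continuous measure of its reliability.

Fix $u=(u_0,\dots,u_d)\in\mathbb B^{d+1}$ and an integer $b\ge2$. For $h\in(0,1)$ and $0\le i,j\le d$, set

$$z_{ij}=x+hu_i+h^bu_j,\qquad v_{ij}=\left(\frac{g(z_{ij}+h^{b^2}e_l)-g(z_{ij})}{h^{b^2}}\right)_{1\le l\le d},$$

$$\Delta_i=h+\max_j\|v_{ij}-v_{i0}\|,\qquad G_b(x,h)=\frac{\sum_i\Delta_i^{-1}v_{i0}}{\sum_i\Delta_i^{-1}}.$$

The map $G_b$ is continuous and costs $(d+1)^3$ values of $g$. We use the field $G_b(x,t^b)$, that is,

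$$F_b(x,t)=G_b(x,t^b)+t(x-a).$$

The construction rests on the fact that no translate of $d+1$ generic points lies entirely in the nonsmooth set of $g$. Each cluster $(z_{ij})_j$ therefore contains a reliable point, so $\Delta_i$ bounds the error of $v_{i0}$. For the same reason, at least one cluster is entirely reliable, so some $\Delta_i$ is small.

**Proposition 2.8 (A regular branch leading to a minimizer).** *For almost every $u$:*

(i) *For every closed ball $K$ and every large enough $b$, one has, for all small enough $h$,*

$$\operatorname{dist}\big(G_b(x,h),\partial_{2h}g(x)\big)\le3(d+1)h\qquad\text{for all }x\in K.$$

(ii) *If $g$ attains its infimum, then for almost every $a$ and every large enough $b$, the map $F_b$ has a regular branch with $\xi(0)\in\operatorname{argmin}g$.*

Since $F_b$ need not be a gradient, the warm-up by descent is unavailable. We backtrack on the starting point as well. Fix an enumeration $(b_\ell,k_\ell,w_\ell)_{\ell\ge0}$ of $\{2,3,\dots\}^2\times\mathbb Q^d$.

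> **Algorithm 3: Derivative-free Backtrack Puiseux**
>
> **Input:** $a\in\mathbb R^d$, $u\in\mathbb B^{d+1}$. **Initialization:** $\ell=0$, $s=1/4$, $x_0=w_0$.
>
> **For** $n=0,1,\dots$
>
> 1. Compute $x=\mathsf{Step}(F_{b_\ell},k_\ell,s,x_n)$.
> 2. If $x$ is defined, $\|x-x_n\|\le s$ and $g(x)\le\min_{i\le n}g(w_i)+s$, set $x_{n+1}=x$ and $s\leftarrow s^2$.
> 3. Otherwise backtrack: set $\ell\leftarrow\ell+1$, $s\leftarrow1/4$ and $x_{n+1}=w_\ell$.

**Theorem 2.9 (Convergence for nonsmooth functions).** *Let $g$ be locally Lipschitz and tame, and suppose that it attains its infimum. For almost every $(a,u)$:*

(i) *$\ell$ has a final value $\bar\ell<\infty$.*

(ii) *$x_n$ converges to a global minimizer $x^*$ of $g$.*

(iii) *There is $n_0$ such that each iteration $n\ge n_0$ costs at most $(d+1)^3(d+40k_{\bar\ell}^4)$ values of $g$, and $\|x_n-x^*\|\le2\cdot4^{-2^{n-n_0}}$.*

## 3 Backtrack Puiseux for min-max problems

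We now run these algorithms on the value function of (1.1). Each evaluation of $g$ or $\nabla g$ is one oracle call. Let $y_n\in p(x_n)$ be the oracle's answer at $x_n$.

**Theorem 3.1 (Backtrack Puiseux for min-max).** *Let Assumption 2.1 hold, and draw $(a,u)$ from a distribution with a density. Consider either of the following cases.*

(a) *Assumption 2.2 holds, and $(x_n)$ is a bounded run of Algorithm 2 from any starting point $\hat x$.*

(b) *Problem (1.1) has a solution, and $(x_n)$ is generated by Algorithm 3.*

*Then, outside an event of probability zero:*

(i) *The algorithm backtracks finitely often, and the number of oracle calls per iteration is bounded.*

(ii) *$x_n$ converges to a point $x^*$. In case (a), $y_n\to y^*=p(x^*)$, $\nabla_xL(x^*,y^*)=0$ and $g(x^*)\le g(\hat x)$. In case (b), $x^*$ is a global solution of (1.1).*

(iii) *There are $C,c>0$ such that, for all $n$,*

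$$\|x_n-x^*\|+\operatorname{dist}(y_n,p(x^*))+|g(x_n)-g(x^*)|\le Ce^{-c2^n}.$$

*In case (a), the same bound holds for $\|\nabla_xL(x_n,y_n)\|$. All these quantities are therefore at most $\epsilon$ after $O(\log\log(1/\epsilon))$ oracle calls.*

We add three comments.

- The theorem also holds for $\min_x\min_{y\in\mathcal Y}L(x,y)$, with $p$ the argmin. It suffices to apply Proposition 2.3 to $-L$.
- The solution need not be isolated, and no Hölder or Łojasiewicz exponent affects the order of the rate. In case (b), the oracle may select $y_n$ arbitrarily, so $(y_n)$ itself need not converge.
- The constants depend on the problem and on the draw. They include the work done before the last backtrack, which we do not estimate, and which in case (b) is an exhaustive search.

**Remark 3.2.** When $\nabla g$ is globally Hölder, [7] bounds its backtracking index by the Hölder constants. We have no bound in those terms, since our index depends on the branch, see (B.1). Giving every other oracle call to the method of [7] preserves its complexity guarantees up to a factor of two, together with the rate above.

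## 4 Optimality of the rate

Take $d=1$, $\mathcal Y=[-1,1]$ and $L(x,y)=g(x)-y^2$, so that the oracle reveals exactly $g(x)$ and $g'(x)$. A *method* chooses each query $x_n$ as a Borel function of a random seed and of the previous answers. Querying every point that it reports at most doubles its number of calls, so it suffices to consider queries.

The following result is a randomized version, for our class, of the order barrier of Brent, Winograd and Wolfe [8].

**Theorem 4.1 (Lower bound).** *For every method there is a coercive tame function $g:\mathbb R\to\mathbb R$ with Lipschitz derivative such that, almost surely, for some $C>0$,*

$$|g'(x_n)|\ge e^{-C3^n}\qquad\text{for all }n.$$

If $\Lambda$ is a Lipschitz constant of $g'$, then $|x_n-x^*|\ge|g'(x_n)|/\Lambda$ for every critical point $x^*$, and $g(x_n)-\min g\ge g'(x_n)^2/(2\Lambda)$. The order $\log\log(1/\epsilon)$ is thus optimal in both cases of Theorem 3.1. The hard function is piecewise analytic; we claim no lower bound for the smaller semi-algebraic class.

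## A Extra material

**Definition A.1 (Definable sets and maps).** A subset of $\mathbb R^n$ is *definable* if it is described by a first-order formula over the reals involving polynomials and restrictions of real analytic functions to compact boxes. A map is definable if its graph is.

We use the following standard facts, see [5, 16, 17].

**(T1) Formulas.** A set described by a first-order formula in definable sets is definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.

**(T2) Dimension.** A definable subset of $\mathbb R^n$ is Lebesgue null if and only if its dimension is less than $n$. Dimension adds under products and does not increase under definable maps. For a definable map on a nonempty set $S$, the points with infinite preimage form a definable set of dimension less than $\dim S$. A definable map on an open subset of $\mathbb R^n$ is $C^2$ near every point outside a definable set of dimension less than $n$.

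**(T3) Curves.** A definable subset of $\mathbb R^d\times(0,1)$ with finite slices for small $t$ is, for small $t$, a finite union of graphs of continuous definable curves. A bounded definable curve satisfies $\xi(z^q)=\psi(z)$ for small $z>0$, where $q\ge1$ is an integer and $\psi$ is analytic at $0$. A positive definable function of $t$ exceeds $t^N$ for some integer $N\ge1$ and all small $t>0$.

**(T4) Łojasiewicz inequality.** Let $\varphi$ be a continuous definable map on a compact set. Then $\varphi$ is Hölder. If its zero set $Z$ is nonempty, then $\operatorname{dist}(\cdot,Z)\le C\|\varphi\|^\nu$ for some $C,\nu>0$.

We also need two consequences of known results.

**(T5) Slices.** If $E\subset\mathbb R^n\times(0,1)$ is definable and null, then for almost every $c\in\mathbb R^n$ one has $(c,t)\notin E$ for all small $t$. Indeed, almost every slice is null by Fubini's theorem, hence finite by (T1).

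**(T6) Subgradients.** For a locally Lipschitz tame $g$ and a closed ball $K$, the set $\{(x,v):x\in K,\ v\in\partial g(x)\}$ is definable and has dimension at most $d$. Indeed, by the projection formula of [6], $K$ is covered by finitely many definable manifolds $M$ on which $g$ is smooth and $\partial g(x)\subset\nabla_Mg(x)+(T_xM)^\perp$.

## B Proofs

**Proof of Proposition 2.3.** Given a closed ball $K$, choose a compact definable set $Y\subset\mathcal Y$ containing $p(K)$. On $K$ we have $g=\max_{y\in Y}L(\cdot,y)$. This function is definable, and it inherits the Lipschitz constant $\Lambda$ of $L$ on $K\times Y$. This proves (i).

Take $K=\bar B(x^*,1)$. The function $\varphi(y)=g(x^*)-L(x^*,y)\ge0$ has zero set $p(x^*)$ in $Y$. For $x\in K$ and $y\in p(x)$,

$$\varphi(y)=g(x^*)-g(x)+L(x,y)-L(x^*,y)\le2\Lambda\|x-x^*\|.$$

Now (T4) gives (ii).

Under Assumption 2.2, item (ii) shows that $p$ is continuous. Item (iii), which is Danskin's formula, follows from the mean value theorem and

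$$L(x',p(x))-L(x,p(x))\le g(x')-g(x)\le L(x',p(x'))-L(x,p(x')).\qquad\square$$

**Proof of Proposition 2.5.** For an integer $R\ge1$, define $A(x,t)=(x+V(x,t)/t,\,t)$ on $B(0,R)\times(0,1)$. Then $F(x,t)=0$ if and only if $A(x,t)=(a,t)$. At points of differentiability, $\det DA=t^{-d}\det D_xF$.

Let $S$ be the set of points near which $A$ is not $C^2$, or at which $DA$ is singular. The set $A(S)$ is definable, and it is null by (T2) and Sard's theorem. Apply (T5) for every $R$. For almost every $a$, every closed ball $K$ and all small $t$, we find that $F$ is $C^2$ near each zero $(x,t)$ with $x\in K$, and that $D_xF$ is invertible there. For fixed $t$, these zeros form a discrete definable set, which is finite. We conclude by (T3). $\square$

**Proof of Proposition 2.6.**

*Step 1: constants.* For each $t$, consider the numbers $\rho\in(0,t/2]$ such that $\|D_xF(\xi(t),t)^{-1}\|\le1/\rho$, and $F$ is $C^2$ with $\|DF\|,\|D^2F\|\le1/\rho$ on the ball $B((\xi(t),t),\rho)\subset\mathbb R^{d+1}$. Their supremum is a positive definable function of $t$. By (T3), there are integers $N,q\ge1$ and a small $r\in(0,1)$ with two properties.

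- For $t\le r$, the above bounds hold with $\rho=t^N$.
- For $0<z\le r$ one has $\xi(z^q)=\psi(z)$, where $\psi$ is holomorphic near the complex disc $|z|\le r$ and satisfies $\|\psi(z)-\xi(0)\|\le|z|/r$ on it.

Choose $k_0$ so that every $k\ge k_0$ satisfies

$$k\ge4N+2,\qquad6(\sqrt d+4k^2)\le4^k,\qquad4k\,(3/4)^{k/q}\le r. \tag{B.1}$$

Let $k\ge k_0$ be a multiple of $q$, and use the notation of Algorithm 1. Then $t\le4^{-k}\le r$ and $\sqrt\delta=t^{k/2}\le4^{-k}t^{2N}$. Hence

$$6(\sqrt d+m)\sqrt\delta\le t^{2N}. \tag{B.2}$$

The map $\zeta(\sigma)=\psi(\sigma^{k/q})$ is holomorphic near $|\sigma|\le3/4$, and $\|\zeta-\xi(0)\|\le1/(4k)$ on that disc. For $0<\sigma\le1/4$ we have $\zeta(\sigma)=\xi(\sigma^k)$. Cauchy's estimates give

$$\|\zeta^{(i)}(\sigma)\|\le\frac{2^i\,i!}{4k}\qquad(0\le\sigma\le1/4,\ i\ge1). \tag{B.3}$$

*Step 2: item (i).* Hypothesis (2.1) reads $\|x-\zeta(s)\|\le\delta$. By (B.3), $\|x-\xi(0)\|\le\delta+s/(2k)\le s/k$. By (B.2), $\delta\le t^{4N}$, so $\|F(x,t)\|\le t^{-N}\delta\le t$.

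*Step 3: the corrections.* Put $H=D_xF(\xi(t),t)$ and $B_j=\bar B(\zeta(s_j),m\delta)$. We have $\|\zeta(s_j)-\zeta(s)\|\le m\delta/16$ by (B.3), and $|s_j^k-t|\le ktm\delta\le m\delta$. Thus $x\in B_j$. Moreover, for $z\in B_j$ the point $(z,s_j^k)$ is within $3m\delta<t^N$ of $(\xi(t),t)$. It follows that

$$\|D_xF(z,s_j^k)-H\|\le3m\delta t^{-N}\qquad(z\in B_j).$$

The points used to form $J$ are within $2\delta$ of $\xi(t)$. Including evaluation errors,

$$\|J-H\|\le\sqrt d\,(2\delta t^{-N}+2\delta^{m+3})\le3\sqrt d\,\delta t^{-N}.$$

By (B.2), $\|H^{-1}\|\,\|J-H\|\le1/2$. So $J$ is invertible, $\|J^{-1}\|\le2t^{-N}$, and

$$\|I-J^{-1}D_xF(z,s_j^k)\|\le6(\sqrt d+m)\delta t^{-2N}\le\sqrt\delta\qquad(z\in B_j).$$

The map $z\mapsto z-J^{-1}F(z,s_j^k)$ fixes the center of $B_j$ and is a $\sqrt\delta$-contraction on $B_j$. An evaluation error perturbs it by at most $2t^{-N}\delta^{m+4}\le\delta^{m+3}$. The iterates therefore stay in $B_j$, and after $2m+4$ of them,

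$$\|z_j-\zeta(s_j)\|\le m\delta\cdot\delta^{m+2}+2\delta^{m+3}\le2m\delta^{m+3}.$$

*Step 4: the extrapolation.* We have $|s^2-s_i|\le s$, $|s_j-s_i|=s\delta|j-i|$ and $m\ge16$. Hence

$$\sum_j|\lambda_j|\le\delta^{-m}\sum_j\frac1{j!\,(m-j)!}=\frac{2^m}{m!}\,\delta^{-m}\le\frac{\delta^{-m}}{2m}.$$

With Step 3, this gives $\|x^+-\sum_j\lambda_j\zeta(s_j)\|\le\delta^3$.

Apply the Lagrange remainder formula to $\langle\zeta,e\rangle$ for unit vectors $e$. Using (B.3) and $2s\le\sqrt s$, we get

$$\Big\|\zeta(s^2)-\sum_j\lambda_j\zeta(s_j)\Big\|\le\frac{(2s)^{m+1}}{4k}\le\frac{s^{m/2}}8=\frac{\delta^2}8.$$

Altogether $\|x^+-\zeta(s^2)\|\le\delta^2=(s^2)^{k^2}$, which is (2.1) for $(x^+,s^2)$. Applying (i) to both pairs gives $\|x^+-x\|\le(s+s^2)/k\le s$. $\square$

**Proof of Theorem 2.7.** Let $a$ be as in Proposition 2.5 for $V(x,t)=\nabla g(x)$. Let $K$ be a closed ball containing all warm-up iterates. Cluster points of the Armijo method on a $C^1$ function are critical [4, Proposition 1.2.1], so each warm-up phase terminates. Suppose, for a contradiction, that $k\to\infty$.

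*The warm-up points approach a branch.* Let $\xi_1,\dots,\xi_M$ be the branches in $K\times(0,t_1)$. After decreasing $t_1$, they are continuous on $[0,t_1]$, hence Hölder.

Put $w^k=\mathsf{Warm}(k)$ and $t=4^{-k}$, so that $\|F(w^k,t)\|\le t^{k^2}$. The map $F$ extends to a continuous definable map on $K\times[0,1]$, and it has zeros there by compactness. By (T4), there is a zero $(x',t')$ within distance $Ct^{\nu k^2}$ of $(w^k,t)$, where $C$ and $\nu$ do not depend on $k$. We may assume that $\nu\le1$ is also a Hölder exponent of all the branches.

For large $k$ we have $t'\in[t/2,2t]\subset(0,t_1)$. Thus $x'=\xi_i(t')$ for some $i$, and

$$\|w^k-\xi_i(t)\|\le C't^{\nu^2k^2}\le t^k.$$

This is (2.1) with $s=1/4$.

*Some index is never rejected.* Restrict $k$ to large common multiples of the integers $q$ that Proposition 2.6 attaches to $\xi_1,\dots,\xi_M$. One branch $\xi$ occurs above for infinitely many such $k$. Along these indices, $w^k\to\xi(0)$ by Proposition 2.6(i). Since $g(w^k)\le g_t(w^k)\le g_t(\hat x)$, we obtain $g(\xi(0))\le g(\hat x)$.

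Take one of these indices $k$ that exceeds both the Lipschitz constant of $g$ and the maximum of $1+\|\cdot-a\|$ on $\bar B(\xi(0),1)$. By Proposition 2.6 and induction, every step $x\mapsto x^+$ following $\mathsf{Warm}(k)$ is defined and satisfies

$$\|x^+-x\|\le s,\qquad g(x^+)\le g(\xi(0))+s^2\le g(\hat x)+s,$$

$$\|\nabla g(x^+)\|\le\|F(x^+,s^{2k})\|+s^{2k}\|x^+-a\|\le ks^{2k}\le s.$$

All these steps are accepted, contradicting $k\to\infty$. This proves (i).

*Rate.* Let $x_{n_0}$ be the last warm-up point. At iteration $n\ge n_0$, the parameter is $s=4^{-2^{n-n_0}}$ and the step is accepted. The first test shows that $(x_n)$ converges, with $\|x_n-x^*\|\le s+s^2+s^4+\dots\le2s$. The other two tests give the remaining claims of (ii) and the gradient bound in (iii). The tests add one evaluation to the cost of Algorithm 1. $\square$

**Proof of Proposition 2.8(i).** Take $u$ as in Lemma C.1. Let $N$ be the exponent it gives for the ball $K+\mathbb B$, and let $b\ge N+2$. Write $h'=h^b$, so that the finite difference step is $h'^b$. Let $x\in K$, and let $h$ be small, independently of $x$.

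Fix $i$ and apply the lemma at the point $x+hu_i$ with scale $h'$. For some $j$, the function $g$ is $C^2$ on $B(z_{ij},h'^N)$ with $\|\nabla^2g\|\le h'^{-N}$. Thus

$$\|v_{ij}-\nabla g(z_{ij})\|\le\sqrt d\,h'^{\,b-N}\le h.$$

Since $\|z_{ij}-x\|\le2h$, it follows that

$$\operatorname{dist}(v_{i0},\partial_{2h}g(x))\le\Delta_i\qquad\text{for every }i. \tag{B.4}$$

Next apply the lemma at $x$ with scale $h$. For some $i$, the function $g$ is $C^2$ on $B(x+hu_i,h^N)$ with $\|\nabla^2g\|\le h^{-N}$. All points used to compute $v_{i0},\dots,v_{id}$ are within $2h^b<h^N$ of the center of this ball. Hence, for every $j$,

$$\|v_{ij}-\nabla g(x+hu_i)\|\le2\sqrt d\,h^{b-N}\le h.$$

For this index, $\Delta_i\le3h$.

The distance to a convex set is a convex function, so (B.4) gives

$$\operatorname{dist}(G_b(x,h),\partial_{2h}g(x))\le\frac{d+1}{\sum_i\Delta_i^{-1}}\le(d+1)\min_i\Delta_i\le3(d+1)h.\qquad\square$$

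**Proof of Proposition 2.8(ii).**

*Choice of the anchor.* Since $\partial g_t(x)=\partial g(x)+t(x-a)$, the Clarke critical points of $g_t$ correspond to the preimages of $(a,t)$ under

$$(x,v,t)\mapsto(x+v/t,\,t),\qquad v\in\partial g(x),\quad t\in(0,1).$$

When $x$ is restricted to a closed ball, the domain has dimension at most $d+1$ by (T6). Apply (T2) and (T5) on balls of integer radius. For almost every $a$, every closed ball and all small $t$, the function $g_t$ has finitely many critical points in that ball. Fix such an $a$ for which Proposition 2.5 also applies to every $F_b$, $b\ge2$.

*An isolated minimizer.* Put $R=\operatorname{dist}(a,\operatorname{argmin}g)$ and $K=\bar B(a,R+1)$. The function $g_t$ is coercive. Comparison with a minimizer of $g$ nearest to $a$ shows that each minimizer $\bar x$ of $g_t$ satisfies

$$\|\bar x-a\|\le R,\qquad g(\bar x)\le\min g+tR^2/2. \tag{B.5}$$

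Call $\rho\in(0,1]$ *admissible for $t$* if there are a minimizer $\bar x$ of $g_t$ and a radius $r\in(0,t)$ such that $\bar x$ is the only critical point of $g_t$ in $\bar B(\bar x,r)$, and

$$\operatorname{dist}(0,\partial_\rho g_t(x))>\rho\qquad\text{whenever }\|x-\bar x\|=r.$$

For small $t$, admissible numbers exist, by the finiteness just proved and Lemma C.2(i). Any smaller positive number is admissible too. Admissibility is a definable condition, since it involves $g$ only on a bounded set and convex hulls are definable by Carathéodory's theorem. By (T3), there is $N'$ such that $\rho=t^{N'}$ is admissible for all small $t$.

*A nearby zero.* Let $b>N'$ be large enough for (i) to hold on $K$, and set $h=t^b$. We have

$$\partial_{2h}g(x)+t(x-a)\subset\partial_{2h}g_t(x)+2h\mathbb B.$$

For small $t$ we also have $(3d+5)h\le\rho$. Item (i) then yields

$$\operatorname{dist}(F_b(x,t),\partial_\rho g_t(x))\le(3d+5)h\le\rho\qquad(x\in K).$$

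By Lemma C.2(ii), $F_b(\cdot,t)$ has a zero $x(t)\in B(\bar x,r)\subset K$. Since $r<t$, inequality (B.5) gives $g(x(t))\to\min g$ as $t\to0$. By Proposition 2.5, a single regular branch passes through $x(t)$ for a sequence of values $t\to0$. Its limit minimizes $g$. $\square$

**Proof of Theorem 2.9.** Take $u$, $a$, $b$ and $\xi$ from Proposition 2.8(ii). Choose $k$ as in Proposition 2.6, larger than the Lipschitz constant of $g$ on $\bar B(\xi(0),1)$. Choose $w\in\mathbb Q^d$ within $4^{-k^2}$ of $\xi(4^{-k})$.

Suppose that the algorithm reaches the triple $(b,k,w)$. By Proposition 2.6 and induction, every later step is defined and satisfies

$$\|x^+-x\|\le s,\qquad g(x^+)\le\min g+s^2.$$

Every later step is therefore accepted, so $\ell$ never exceeds the index of this triple. This proves (i) for almost every $u$ and, given $u$, almost every $a$. The event that $\ell$ stays bounded is Borel in $(a,u)$, so Fubini's theorem gives (i) as stated.

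After the last backtrack, the first test gives convergence and the rate, as in Theorem 2.7. The second test gives $g(x^*)\le\inf_ig(w_i)$. This infimum is $\min g$, because $(w_i)$ is dense. Finally, an iteration uses fewer than $d+40k_{\bar\ell}^4$ evaluations of $F_{b_{\bar\ell}}$ and two further values of $g$. $\square$

**Proof of Theorem 3.1.** By Proposition 2.3, Theorem 2.7 applies in case (a) and Theorem 2.9 in case (b). They give (i), the properties of $x^*$, and the bounds on $\|x_n-x^*\|$ and, in case (a), on $\nabla_xL(x_n,y_n)=\nabla g(x_n)$. The bounds on $g(x_n)$ and $y_n$ follow from Proposition 2.3(i) and (ii), after decreasing $c$. $\square$

**Proof of Theorem 4.1.** Let $\omega=(\omega_j)_{j\ge0}$ be independent standard Gaussian variables. Set

$$\phi(x)=\sum_{j\ge0}\omega_j(x/2)^j,\qquad g(x)=\begin{cases}x^2+(1-x^2)^2\phi(x),&|x|\le1,\\x^2,&|x|>1.\end{cases}$$

Almost surely $\phi$ is analytic on $(-2,2)$. Then $g$ is tame and coercive, and $g'$ has a Lipschitz constant $\Lambda\ge1$. By Fubini's theorem, it suffices to prove the bound for each fixed seed and almost every $\omega$.

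A query outside $(-1,1)$ has $|g'|\ge2$ and reveals nothing. A repeated query reveals nothing either. Replace such queries by fresh points of $(-1,1)$ whose answers are ignored, and prepend the two queries $\pm1$. We may thus assume that $x_1=1$, $x_2=-1$, and that $x_3,x_4,\dots$ are distinct points of $(-1,1)$.

Fix $n\ge3$. The previous answers are equivalent to the linear observations $\phi(x_i),\phi'(x_i)$ for $3\le i<n$. Moreover $g'(x_n)=2x_n+T(\phi)$, where

$$T(\phi)=(1-x_n^2)^2\phi'(x_n)-4x_n(1-x_n^2)\phi(x_n).$$

Identify these functionals of $\omega$ with vectors of $\ell^2$. Conditionally on the previous answers, $T(\phi)$ is Gaussian, with standard deviation equal to the distance from $T$ to the span of the observed functionals. This is the usual conditioning formula, which remains valid for adaptively chosen observations [29, Chapter 6].

To bound this distance from below, consider

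$$Q(x)=(x-x_n)\prod_{3\le i<n}(x-x_i)^2=\sum_j\theta_j(x/2)^j.$$

In the variable $x/2$, each linear factor has coefficients of $\ell^1$ norm at most $3$. Hence $\|\theta\|_2\le9^n$. All observed functionals vanish on $Q$, whereas

$$T(Q)=P_n:=\prod_{i<n}(x_n-x_i)^2>0.$$

The conditional standard deviation is therefore at least $9^{-n}P_n$. Consequently $g'(x_n)\ne0$ almost surely, and

$$\mathbb P\big(|g'(x_n)|\le18^{-n}P_n\big)\le2^{-n}.$$

By the Borel–Cantelli lemma, almost surely $|g'(x_n)|>18^{-n}P_n$ for all large $n$.

Let $\mu_n=\min\{1,|g'(x_1)|,\dots,|g'(x_n)|\}>0$. If $|g'(x_n)|\ge\mu_{n-1}/2$, then $\mu_n\ge\mu_{n-1}/2$. Otherwise $\mu_n=|g'(x_n)|$, and for each $i<n$,

$$\Lambda|x_n-x_i|\ge|g'(x_i)|-|g'(x_n)|\ge\mu_i/2.$$

In both cases, for large $n$, we have $\mu_n\ge e^{-An}\prod_{i<n}\mu_i^2$ with $A=\log(72\Lambda^2)$. Thus $S_n=\sum_{i\le n}\log(1/\mu_i)$ satisfies $S_n\le3S_{n-1}+An$ for large $n$. Hence $S_n=O(3^n)$, and $|g'(x_n)|\ge\mu_n\ge e^{-S_n}$ gives the claim. $\square$

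## C Lemmas

**Lemma C.1 (Generic samples avoid the kinks).** *Let $g$ be tame. For almost every $u\in\mathbb B^{d+1}$ and every closed ball $K$, there is an integer $N\ge1$ with the following property. For all small $h$ and every $x\in K$, there is $j\in\{0,\dots,d\}$ such that $g$ is $C^2$ on $B(x+hu_j,h^N)$, with $\|\nabla^2g\|\le h^{-N}$ on that ball.*

**Proof.** It suffices to treat balls of integer radius centered at $0$, and hence a single ball $K$. Let $\Sigma$ be the set of points of $K+\mathbb B$ near which $g$ is not $C^2$. By (T2), $\dim\Sigma\le d-1$. Consider

$$E=\{(u,h)\in\mathbb B^{d+1}\times(0,1):\ \exists x\in K,\ \forall j,\ x+hu_j\in\Sigma\}.$$

This set lies in the image of $K\times\Sigma^{d+1}\times(0,1)$ under the map $(x,(z_j)_j,h)\mapsto(((z_j-x)/h)_j,h)$. Therefore

$$\dim E\le d+(d-1)(d+1)+1=d(d+1).$$

The ambient dimension is $d(d+1)+1$, so $E$ is null. By (T5), for almost every $u$ we have $(u,h)\notin E$ for all small $h$.

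Fix such $u$ and $h$. Each $x\in K$ has an index $j$ such that $g$ is $C^2$ near $x+hu_j$. By compactness of $K$, there is $\rho\in(0,1]$ such that each $x\in K$ has an index $j$ for which $g$ is $C^2$ on $B(x+hu_j,\rho)$, with $\|\nabla^2g\|\le1/\rho$ there. The supremum of these $\rho$ is a positive definable function of $h$, and we conclude by (T3). $\square$

The last lemma adapts to approximate subgradients the classical fact that an isolated minimizer has index one. We use Amann's theorem [1] in the following form. Let $\varphi$ be $C^1$ on an open set $U\subset\mathbb R^d$, let $\alpha<\beta$, and suppose that $\Omega=\{\varphi<\beta\}$ has compact closure in $U$. Suppose also that $\{\varphi\le\alpha\}\subset B'\subset\Omega$ for some closed ball $B'$, and that $\nabla\varphi\ne0$ on $\{\alpha\le\varphi\le\beta\}$. Then the Brouwer degree $\deg(\nabla\varphi,\Omega,0)$ equals $1$.

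**Lemma C.2 (Zeros of approximate subgradients).** *Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz.*

(i) *If a compact set $S$ contains no Clarke critical point of $f$, then for all small $\rho>0$ one has $\operatorname{dist}(0,\partial_\rho f(x))>\rho$ on $S$.*

(ii) *Let $\bar x$ be a global minimizer of $f$ which is its only critical point in $\bar B=\bar B(\bar x,r)$. Let $W:\bar B\to\mathbb R^d$ be continuous, and suppose that for some $\rho>0$,*

$$\operatorname{dist}(W(x),\partial_\rho f(x))\le\rho<\operatorname{dist}(0,\partial_\rho f(x))\qquad\text{whenever }\|x-\bar x\|=r.$$

*Then $W$ has a zero in $B(\bar x,r)$.*

**Proof.** (i) Otherwise there are $\rho_n\to0$, $x_n\to x\in S$ and $v_n\in\partial_{\rho_n}f(x_n)$ with $v_n\to0$. Since $\partial f$ is upper semicontinuous with compact convex values, $0\in\partial f(x)$. This is a contradiction.

(ii) Normalize $f(\bar x)=0$. Minimizers are critical, so $f>0$ on $\bar B\setminus\{\bar x\}$. Choose in turn:

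- $\beta>0$ with $f>2\beta$ on the boundary sphere;
- $r_1\in(0,r)$ with $f<\beta/2$ on $\bar B(\bar x,r_1)$;
- $\alpha\in(0,\beta)$ with $f>2\alpha$ on $\bar B\setminus B(\bar x,r_1)$;
- $r_2\in(0,r_1)$ with $f<\alpha/2$ on $\bar B(\bar x,r_2)$.

Let $\varphi$ be a mollification of $f$ at radius $\eta\le\rho$, so that $\nabla\varphi(x)\in\partial_\eta f(x)$. For small $\eta$, we have $|\varphi-f|<\alpha/2$ on $\bar B$. By (i), we also have $\nabla\varphi\ne0$ on $\bar B\setminus B(\bar x,r_2)$. In particular, all critical points of $\varphi$ in $\bar B$ satisfy $\varphi<\alpha$.

Amann's theorem applies with $U=B(\bar x,r)$ and $B'=\bar B(\bar x,r_1)$. By excision, $\deg(\nabla\varphi,U,0)=1$.

On the boundary sphere, both $W(x)$ and $\nabla\varphi(x)$ belong to the convex set $\partial_\rho f(x)+\rho\mathbb B$, which does not contain $0$. The linear homotopy between them therefore has no zero on the sphere. Hence $\deg(W,U,0)=1$, and $W$ vanishes somewhere in $U$. $\square$
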